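# Necessary and sufficient conditions for the universal consistency of kernel rules in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the kernel (Nadaraya–Watson) rule is universally consistent for multiclass classification in a complete separable metric space. The answer covers bounded monotone radial kernels of any shape, and data-driven bandwidths that are either common to all query points or chosen separately for each. Two conditions are together necessary and sufficient: one limits the mass that a single point can outvote, and the other limits the tail of the kernel. Under them, consistency is strong and comes with an exponential inequality that is uniform over the bandwidth.

We then solve the conditions in the main cases. The kernel $(1+t)^{-s}$ is universally consistent exactly in the spaces of zero Riesz $s$-capacity. Hence every space of finite Hausdorff dimension has a universally consistent kernel rule, although $k$-NN and the Gaussian kernel can fail in dimension zero. In $\mathbb R^d$, a kernel $K$ is universally consistent if and only if $\int_0^t u^{d-1}K(u)\,du$ is slowly varying. On an infinite-dimensional convex set, no kernel is. Finally, we characterize the spaces that have a kernel whose consistency survives every bi-Lipschitz change of the metric.

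## 1. Introduction

Consider a random pair $(X,Y)$, where the feature $X$ lies in a complete separable metric space $(\mathcal X,\rho)$ and the label $Y$ lies in $\{1,\dots,M\}$. We write $\mu$ for the law of $X$, $P_j(x)=\mathbb P\{Y=j\mid X=x\}$ for the class probabilities, and $S_{x,r}$ for the closed ball of radius $r$ about $x$. A decision function $g$ has error probability
$$L(g)=\mathbb P\{g(X)\ne Y\},$$
whose smallest value $L^*$ is attained by choosing a class with the largest $P_j(x)$. Let $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ be an i.i.d. sample. A classifier $g_n$ built from it is *weakly consistent* if $\mathbb E L(g_n)\to L^*$, and *strongly consistent* if $L(g_n)\to L^*$ almost surely.

A *kernel* is a nonincreasing, left-continuous function $K:[0,\infty)\to[0,1]$ with $K(0)=K(0+)=1$ and $K(t)\to0$ as $t\to\infty$. Examples are the window $\mathbb I_{\{t\le1\}}$, the Gaussian kernel $e^{-t^2}$ and the power kernels $(1+t)^{-s}$. For a bandwidth $b>0$ and a finite measure $\lambda$, put
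$$K_b(x,z)=K(\rho(x,z)/b),\qquad K_b\lambda(x)=\int K_b(x,z)\,\lambda(dz).$$
The kernel estimate of $P_j$ is
$$P_{n,b,j}(x)=\frac{\sum_{i=1}^n\mathbb I_{\{Y_i=j\}}K_b(x,X_i)}{N_{n,b}(x)},\qquad N_{n,b}(x)=\sum_{i=1}^nK_b(x,X_i),$$
with $0/0=0$. Given a measurable *bandwidth selector* $b_n(x)=b_n(x,\mathcal D_n)>0$, the kernel rule is
$$g_n(x)=\arg\max_j P_{n,b_n(x),j}(x).$$

We treat two cases in parallel. With *global bandwidths*, the selector may depend on the data but not on $x$. With *local bandwidths*, it may depend on both. In either case the bandwidth should become small while the total weight becomes large. For a positive Borel function $b$, let
$$\Delta_n(b;h,k)=\mu\{x:\ b(x)\ge h\ \text{ or }\ N_{n,b(x)}(x)\le k\}.$$

**Definition 1.** A selector is ***admissible*** for a distribution if $\Delta_n(b_n;h,k)\to0$ a.s. for all $h,k>0$. The kernel $K$ is ***universally consistent*** in $(\mathcal X,\rho)$, with global or with local bandwidths, if $g_n$ is strongly consistent for every $M$, every distribution, and every admissible selector of that kind.

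Admissibility is the counterpart of the Euclidean conditions $b_n\to0$ and $nb_n^d\to\infty$. Some selectors are admissible for all distributions at once. For instance, fix $t_0>0$ with $K(t_0)>0$, and let $R_n(x)$ be the distance from $x$ to its $k_n$-th nearest neighbor, where $k_n\to\infty$ and $k_n/n\to0$. Then $b_n(x)=R_n(x)/t_0+1/n$ is always admissible.

In $\mathbb R^d$, Stone (1977) proved the universal consistency of the $k$-nearest-neighbor rule ($k$-NN). Devroye and Wagner (1980) and Spiegelman and Sacks (1980) did the same for compactly supported kernels. Greblicki, Krzyżak and Pawlak (1984) allowed kernels with $t^dK(t)\to0$, and Devroye and Krzyżak (1989) obtained exponential inequalities for a class of integrable kernels. These results give sufficient conditions on $K$.

In general metric spaces, Cérou and Guyader (2006) and Abraham, Biau and Cadre (2006) derived the consistency of local averaging from the differentiation theorem, which may fail. Preiss (1983) showed that differentiation along balls holds almost everywhere for all measures exactly when the space has $\sigma$-finite Nagata dimension. Assouad and Quentin de Gromard (2006) gave detailed proofs of sufficiency and also treated convergence in measure; see also Kumari and Pestov (2024). Pestov (2025) proved that Preiss's condition characterizes the universal consistency of $k$-NN classification. Györfi, Pestov, Walk and Weiss (2026) showed that it does not suffice for regression with unbounded responses.

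The failure of local averaging led to the prototype rules OptiNet (Hanneke, Kontorovich, Sabato and Weiss, 2021) and Proto-NN (Györfi and Weiss, 2021), which are universally consistent in every separable space. However, the characterizations above concern equal weights on balls. They do not say where a general kernel works, or how much a better kernel can gain. We answer these questions by means of two conditions. To state them for both kinds of bandwidth, put
$$H(h)=\{h\}\quad\text{in the global case},\qquad H(h)=(0,h)\quad\text{in the local case}.$$

**Definition 2.** Let $A\subseteq\mathcal X$ and $H\subseteq(0,\infty)$. A point $z\in\mathcal X$ *outvotes* a finitely supported measure $\lambda$ if every $x\in\operatorname{supp}\lambda$ has a bandwidth $b\in H$ with
$$K_b\lambda(x)\le K_b(x,z).\tag{1}$$
The ***hub number*** $\Gamma(A,H)$ is the supremum of $\lambda(\mathcal X)$ over the measures $\lambda$ with finite support in $A$ that are outvoted by some point of $\mathcal X$.

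The ***hub condition*** holds if every positive sequence tending to zero has a subsequence $(h_n)$ for which $\mathcal X$ is a union of countably many Borel sets $A$ with
$$\limsup_{n\to\infty}\Gamma(A,H(h_n))<\infty.$$

In the local case $\Gamma(A,H(h))$ is monotone in $h$. The condition then says that $\mathcal X$ is a countable union of Borel sets $A$, each with $\Gamma(A,(0,h))<\infty$ for some $h>0$.

**Definition 3.** The ***tail condition*** holds if, for every probability measure $\mu$ on $\mathcal X$ and every $\delta>0$,
$$\sup_{b\in H(h)}\frac{K(\delta/b)}{K_b\mu(x)}\to0\quad\text{in }\mu\text{-measure, as }h\to0.$$

Our main result, Theorem 4, states that these two conditions together are equivalent to universal consistency. Section 3 turns them into explicit criteria. In particular, a kernel with a polynomial tail replaces Nagata dimension by Hausdorff dimension (Theorem 7).

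**On the hub and tail conditions.** In (1), give the mass $\lambda$ one label and a unit mass at $z$ another. The point $z$ then receives at least half of the vote everywhere on the support of $\lambda$. The hub number measures the largest damage that one point can do in this way. It involves only the distances within finite subsets of $\mathcal X$.

The two conditions pull in opposite directions. Call $K$ *light-tailed* if it has compact support or $K(2t)/K(t)\to0$. Such a kernel satisfies the tail condition in every space, because
$$K_b\mu(x)\ge K(\delta/(2b))\,\mu(S_{x,\delta/2}).$$
Call $K$ *heavy-tailed* if $K(t)\le D\,K(2t)$ for some $D$ and all $t$. Such a kernel satisfies the hub condition in every space (Lemma 17).

For balls, differentiation theorems are proved by selecting subcovers of bounded overlap. For a general kernel we replace this step by a fractional covering, obtained from finite versions of the equilibrium and balayage measures of potential theory (Kishi, 1963). It shows that the hub number is exactly the best constant in a weak-type maximal inequality (Lemma 12). The closest precedents are an inequality of Quinn and Verbitsky (2018) for quasi-symmetric kernels that obey the weak maximum principle, and the characterization by Aldaz (2021) of uniform bounds for the centered maximal operator on balls.

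## 2. Universal consistency of kernel rules

As in Györfi and Weiss (2021), we reach classification through bounded regression. For real $Y$, let $f(x)=\mathbb E\{Y\mid X=x\}$ and
$$f_{n,b}(x)=\frac{\sum_{i=1}^nY_iK_b(x,X_i)}{N_{n,b}(x)},\qquad \bar f_b(x)=\frac{\int K_b(x,z)f(z)\,\mu(dz)}{K_b\mu(x)}.$$
The last denominator is positive on the support of $\mu$, which has full measure.

**Theorem 4.** *Let $(\mathcal X,\rho)$ be a complete separable metric space and $K$ a kernel. Fix either the global or the local case. The following are equivalent.*

*(a) $K$ is universally consistent.*

*(b) For $M=2$, the rule $g_n$ is weakly consistent for every distribution and every admissible selector that does not depend on the data.*

*(c) For every probability measure $\mu$ and every $f\in L^1(\mu)$, we have $\bar f_b\to f$ as $b\to0$. The convergence is in $\mu$-measure in the global case and $\mu$-almost everywhere in the local case.*

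*(d) The hub condition and the tail condition hold.*

*(e) For every distribution with $Y\in[0,1]$ and every $\varepsilon>0$, there are $h,k,c>0$ with the following property. For each $n$, with probability at least $1-3e^{-cn}$,*
$$\int|f_{n,b(x)}(x)-f(x)|\,\mu(dx)\le\varepsilon+\Delta_n(b;h,k)$$
*simultaneously for all positive Borel functions $b$ (all positive constants in the global case).*

*If the hub condition fails, then for every $\varepsilon>0$ there are a two-class distribution with $L^*=0$ and an admissible selector such that $\liminf_nL(g_n)\ge1-\varepsilon$ a.s.*

Because (e) is uniform in $b$, the selector may use the labels in any way, for example through cross-validation. In the other direction, the theorem produces an admissible selector that fails, and its bandwidths may be taken to decrease arbitrarily slowly. It does not assert that all selectors fail.

For unbounded responses, we discard the estimate where the total weight is less than one:
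$$f^t_n(x)=f_{n,b_n(x)}(x)\,\mathbb I_{\{N_{n,b_n(x)}(x)\ge1\}}.$$

**Theorem 5.** *Suppose that $\Gamma(\mathcal X,(0,\infty))<\infty$ and that the local tail condition holds. If $1<p<\infty$ and $\mathbb E|Y|^p<\infty$, then for every admissible local selector,*
$$\mathbb E\int|f^t_n-f|^p\,d\mu\to0.$$

To compare with $k$-NN, let $\operatorname{Nag}(A)$ be the supremum of the integers $m$ for which there are $z\in\mathcal X$ and $x_1,\dots,x_m\in A$ with
$$\rho(x_i,x_j)>\max\{\rho(x_i,z),\rho(x_j,z)\},\qquad i\ne j.\tag{2}$$
The space has *$\sigma$-finite Nagata dimension* if it is a countable union of sets with $\operatorname{Nag}(A)<\infty$.

**Corollary 6.** *In a space of $\sigma$-finite Nagata dimension, every light-tailed kernel is universally consistent with local bandwidths. For the window kernel, this condition on the space is also necessary.*

Thus Preiss's theorem is the equivalence of (c) and (d) for the window kernel in the local case. With local bandwidths, the window is the light-tailed kernel that works in the fewest spaces.

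## 3. Kernels and dimension

We write $\dim_H$ for Hausdorff dimension. The space has *zero $s$-capacity* if every probability measure $\mu$ on it has infinite $s$-energy:
$$\iint\rho(x,z)^{-s}\,\mu(dx)\,\mu(dz)=\infty.$$
We use the two halves of Frostman's theorem. A Borel set that carries a probability measure of finite $s$-energy has Hausdorff dimension at least $s$. Conversely, a complete separable space with $\dim_H\mathcal X>s$ carries such a measure (Howroyd, 1995; Mattila, 1995, Chapter 8).

**Power kernels.** For these kernels the answer is a classical notion of size.

**Theorem 7.** *Let $s>0$, and suppose that $(1+t)^sK(t)$ is bounded above and away from zero. With either kind of bandwidth, $K$ is universally consistent in $\mathcal X$ if and only if $\mathcal X$ has zero $s$-capacity. In that case the conclusion of Theorem 5 also holds.*

*In particular, $K$ is universally consistent if $s>\dim_H\mathcal X$, and it is not if $s<\dim_H\mathcal X$.*

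No covering property of balls is required. To see the gain, take a rooted tree in which each vertex of depth $k$ has $k+2$ children, joined to it by edges of length $2^{-k^2}$. Let $\mathcal T$ be the completion of its vertex set under the path metric. We verify in Section 5 that $\mathcal T$ is a compact space of Hausdorff dimension zero in which only heavy-tailed kernels can be universally consistent. So every power kernel works in $\mathcal T$, while the window and the Gaussian kernel fail. By Corollary 6 and Pestov's theorem, $k$-NN fails there too.

**Euclidean spaces and convex sets.** In $\mathbb R^d$ we can list all universally consistent kernels.

**Theorem 8.** *With either kind of bandwidth, a kernel $K$ is universally consistent in $\mathbb R^d$ if and only if*
$$\frac{t^dK(t)}{\int_0^tu^{d-1}K(u)\,du}\to0\qquad\text{as }t\to\infty,\tag{3}$$
*or equivalently, if and only if the integral in (3) is slowly varying. In that case the conclusion of Theorem 5 also holds.*

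Neither integrability nor $t^dK(t)\to0$ is necessary, as $(1+t)^{-d}$ shows. This borderline case is related to the Hilbert kernel estimate of Devroye, Györfi and Krzyżak (1998), whose consistency was proved for $X$ with a density.

**Theorem 9.** *Let $\mathcal X$ be an infinite-dimensional closed convex subset of a separable Banach space. Then no kernel is universally consistent in $\mathcal X$, even with global bandwidths.*

This includes compact classes of very smooth functions, on which Proto-NN remains universally consistent.

**Spaces that admit a consistent kernel.** In applications the metric is often a modelling choice. Call $K$ *stably consistent* in $(\mathcal X,\rho)$ if it is universally consistent with local bandwidths for every metric $\rho'$ such that $\rho/C\le\rho'\le C\rho$ for some $C$. A set is *doubling* if there is $D$ such that, for all $r>0$, each of its subsets of diameter at most $2r$ is covered by $D$ sets of diameter at most $r$.

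**Theorem 10.** *A stably consistent kernel exists if and only if $\mathcal X$ has finite Hausdorff dimension or is a countable union of doubling sets. The Gaussian kernel is stably consistent if and only if the second alternative holds.*

*Suppose in addition that there is $\kappa\in(0,1)$ such that every finite set $E$ lies in a ball of radius $\kappa\operatorname{diam}E$. Then both statements also hold for universal consistency with local bandwidths in the metric $\rho$ alone.*

One rule serves both alternatives. Build the kernel rules with $K(t)=(1+t)^{-s}$, $s\in\{1,\dots,n\}$ and $b\in\{1,1/2,\dots,1/n\}$ from the first half of the sample. Let $\hat g_n$ be one that makes the fewest errors on the second half.

**Corollary 11.** *The rule $\hat g_n$ is strongly consistent whenever $\mu$ is carried by a countable union of Borel sets of finite Hausdorff dimension. In particular, it is strongly consistent for all distributions in every space that has a stably consistent kernel.*

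## 4. Proof of universal consistency

Since $K$ is left-continuous, $K_b(x,z)$, $K_b\lambda(x)$ and $\bar f_b(x)$ are right-continuous in $b$. A strict inequality between such quantities that holds for some $b$ in an open interval therefore holds for some rational $b$ in that interval. This makes the sets and suprema below measurable, and it lets us choose the relevant $b$ as a Borel function of $x$.

We first show that the bound for one outvoting point extends, without loss, to arbitrary measures.

**Lemma 12.** *Let $H$ be a singleton or an interval $(0,h)$ with $h\le\infty$. Let $A$ be a Borel set with $\Gamma=\Gamma(A,H)<\infty$. For all finite measures $\mu,\nu$ and all $t>0$,*
$$\mu\{x\in A:\ K_b\nu(x)>tK_b\mu(x)\text{ for some }b\in H\}\le\frac{\Gamma\,\nu(\mathcal X)}{t}.$$

The constant is the best possible: take $\mu=\lambda$ and $\nu=\delta_z$ as in (1), and let $t\uparrow1$.

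**Proof of Lemma 12.** We use the following known fact on linear complementarity. If $Q$ is a nonnegative square matrix with unit diagonal and $v\ge0$, then there is a vector $a\ge0$ such that
$$(Qa)_i\ge v_i\ \text{ for all }i,\qquad (Qa)_i=v_i\ \text{ whenever }a_i>0.\tag{4}$$
Indeed, the map $a\mapsto\big((v_i-\sum_{j\ne i}Q_{ij}a_j)^+\big)_i$ sends $\prod_i[0,v_i]$ continuously into itself. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (4).

By rescaling $\nu$, we may assume that $t=1$.

*Finite measures of finite support.* Let $x_1,\dots,x_m\in A$ be distinct and $b_1,\dots,b_m\in H$. Suppose that $\lambda=\sum_jw_j\delta_{x_j}$ satisfies $K_{b_i}\lambda(x_i)\le K_{b_i}\nu(x_i)$ for all $i$. We claim that
$$\lambda(\mathcal X)\le\Gamma\,\nu(\mathcal X).\tag{5}$$
Put $Q_{ij}=K_{b_i}(x_i,x_j)$. By (4) for the transpose of $Q$, there is $u\ge0$ such that
$$\sum_iu_iQ_{ij}\ge1\ \text{ for all }j,\quad\text{with equality for }j\in I=\{i:u_i>0\}.$$
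Fix $z\in\mathcal X$, and apply (4) to $(Q_{ij})_{i,j\in I}$ with $v_i=K_{b_i}(x_i,z)$. The resulting measure $\sum_{j\in I}a_j\delta_{x_j}$ is outvoted by $z$. Therefore
$$\sum_iu_iK_{b_i}(x_i,z)\le\sum_{i,j\in I}u_iQ_{ij}a_j=\sum_{j\in I}a_j\le\Gamma.$$
So the weighted kernels cover each center at least once and each point of $\mathcal X$ at most $\Gamma$ times. This gives (5):
$$\sum_jw_j\le\sum_{i,j}u_iQ_{ij}w_j\le\sum_iu_iK_{b_i}\nu(x_i)\le\Gamma\,\nu(\mathcal X).$$

*General measures.* Let $G$ be the set in the lemma, and assume $\mu(G)>0$. Choose a Borel function $b(x)\in H$ with $K_{b(x)}\nu(x)>K_{b(x)}\mu(x)$ on $G$. Draw $\xi_1,\xi_2,\dots$ independently from $\mu(\cdot\mid G)$, and put
$$\lambda_m=\frac{\mu(G)}m\sum_{i=1}^m\delta_{\xi_i}.$$
Given $\xi_1=x$, the law of large numbers gives
$$K_{b(x)}\lambda_m(x)\to\int_GK_{b(x)}(x,z)\,\mu(dz)<K_{b(x)}\nu(x)\quad\text{a.s.}$$
Restrict $\lambda_m$ to the points $x$ at which $K_{b(x)}\lambda_m(x)\le K_{b(x)}\nu(x)$. By symmetry, the expected mass of this restriction tends to $\mu(G)$. By (5), its mass never exceeds $\Gamma\nu(\mathcal X)$. ∎

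**Lemma 13.** *Assume the hub condition. For every probability measure $\mu$ and every $\varepsilon>0$, there are $\tau,h_0>0$ such that*
$$\mu\{x:\ K_b\nu(x)>\varepsilon K_b\mu(x)\text{ for some }b\in H(h)\}\le\varepsilon$$
*whenever $h<h_0$ and $\nu(\mathcal X)\le\tau$.*

**Proof of Lemma 13.** Otherwise the inequality fails along some $h_n\to0$ and $\nu_n$ with $\nu_n(\mathcal X)\to0$. Pass to a subsequence given by the hub condition, and take finitely many of its sets $A$ that cover $\mu$-mass at least $1-\varepsilon/2$. By Lemma 12, the part of the exceptional set inside each of them has measure tending to zero. This is a contradiction. ∎

The next lemma controls the sampling error for all bandwidths together. Here and later we write
$$K(t)=\mathbb P\{R\ge t\},\tag{6}$$
where $R$ is an auxiliary random variable with values in $(0,\infty)$.

**Lemma 14.** *Let $(X_i,Z_i)$ be i.i.d. with $Z_i\in[0,1]$. For every $x$,*
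$$\mathbb E\,\sup_{b>0}\frac{\big|\sum_{i=1}^nZ_iK_b(x,X_i)-n\,\mathbb E\{Z_1K_b(x,X_1)\}\big|^2}{(1+nK_b\mu(x))^{3/2}}\le110.$$

**Proof of Lemma 14.** Let $T(r)$ be the sum $\sum_iZ_i\mathbb I_{\{\rho(x,X_i)\le r\}}$ minus its expectation, and let $G(r)=n\mu(S_{x,r})$. For $j\ge0$, the set $I_j=\{r\ge0:1+G(r)<2^{j+1}\}$ is an initial interval of $[0,\infty)$.

Symmetrize the sum with independent random signs, which costs a factor $4$ in the second moment. Given the sample, the symmetrized sum is a martingale in $r$, and Doob's inequality costs another factor $4$. Thus
$$\mathbb E\sup_{r\in I_j}T(r)^2\le16\,n\,\mathbb P\{\rho(x,X_1)\in I_j\}\le16\cdot2^{j+1}.$$
Put $V=\sup_r|T(r)|/(1+G(r))^{3/4}$. Splitting according to $2^j\le1+G(r)<2^{j+1}$ gives
$$\mathbb EV^2\le32\sum_{j\ge0}2^{-j/2}\le110.$$
By (6), the centered sum in the lemma equals $\mathbb E_RT(bR)$, where $\mathbb E_R$ averages over $R$ only. Jensen's inequality now yields
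$$|\mathbb E_RT(bR)|\le V\,\mathbb E_R(1+G(bR))^{3/4}\le V(1+nK_b\mu(x))^{3/4}.\qquad∎$$

Two more lemmas are needed for necessity. The first uses an exhaustion over subsequences, similar in spirit to that of Laczkovich (1977).

**Lemma 15.** *If the hub condition fails, there are a nonempty closed set $F$ and a sequence $h_n\to0$ such that*
$$\Gamma(F\cap U,H(h_n))\to\infty\quad\text{for every open set }U\text{ that meets }F.\tag{7}$$

**Proof of Lemma 15.** Let $(h_n)$ be a sequence for which the hub condition fails. For an infinite set $J\subseteq\mathbb N$, call a set *$J$-small* if it is covered by countably many Borel sets $A$ with $\limsup_{n\in J}\Gamma(A,H(h_n))<\infty$. A $J$-small set is $J'$-small whenever $J'\setminus J$ is finite. The space $\mathcal X$ is not $J$-small for any $J$.

Let $V_1,V_2,\dots$ be a base of the topology, and put $J_0=\mathbb N$. If possible, choose an infinite $J_k\subseteq J_{k-1}$ such that $V_k$ is $J_k$-small. Otherwise put $J_k=J_{k-1}$. Take an infinite $J$ with $J\setminus J_k$ finite for every $k$. By construction, if $V_k$ is $J'$-small for some infinite $J'\subseteq J$, then it is $J$-small.

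Let $O$ be the union of the $J$-small sets $V_k$. It is $J$-small, so the closed set $F=\mathcal X\setminus O$ is nonempty. Suppose that $V_k$ meets $F$ and that $\Gamma(F\cap V_k,H(h_n))$ is bounded along an infinite $J'\subseteq J$. Then $V_k\subseteq O\cup(F\cap V_k)$ is $J'$-small, hence $J$-small. It is therefore contained in $O$, a contradiction. So (7) holds along $J$. ∎

The second lemma adapts the construction of Preiss (1979, 1983), also used by Pestov (2025), in which a Cantor set is surrounded by atoms. Since $K$ need not have compact support, distant parts of the Cantor set must also be controlled.

**Lemma 16.** *Assume (7). There are a probability measure $\mu_0$ carried by a countable set, an atomless probability measure $\mu_1$, and Borel functions $\beta_k:\mathcal X\to(0,2^{1-k})$, constant in the global case, such that for every $k\ge1$,*
$$K_{\beta_k(x)}\mu_1(x)\le2^{-k}K_{\beta_k(x)}\mu_0(x)\quad\text{for }\mu_1\text{-almost all }x.$$

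**Proof of Lemma 16.** We construct finite families $\mathcal B_k$ of disjoint closed balls centered in $F$, with positive weights $p_B$ that sum to one. The family $\mathcal B_0$ consists of a single ball.

Given $\mathcal B_{k-1}$, choose $\delta>0$ smaller than all its radii and smaller than a quarter of every distance between its centers. Let $U_B$ be the open ball of radius $\delta$ concentric with $B$, and let $p=\min_Bp_B$. By (7), there is $n$ with $h_n\le2^{-k}$ and $\Gamma(F\cap U_B,H(h_n))>4^k/p$ for all $B\in\mathcal B_{k-1}$.

Normalizing the outvoted measures, we obtain probability measures $\lambda_B$ with finite support in $F\cap U_B$, points $z_B$, and bandwidths $b(y)\in H(h_n)$ such that
$$K_{b(y)}\lambda_B(y)<4^{-k}p\,K_{b(y)}(y,z_B),\qquad y\in\operatorname{supp}\lambda_B.$$
In particular, every atom of $\lambda_B$ has mass less than $4^{-k}$. Put
$$\lambda=\sum_Bp_B\lambda_B,\qquad\nu_k=\sum_Bp_B\delta_{z_B}.$$
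For $y\in U_B$, $B'\ne B$ and any $b$, we have $K_b\lambda_{B'}(y)\le K(2\delta/b)\le K_b\lambda_B(y)$. Hence
$$K_{b(y)}\lambda(y)<4^{-k}K_{b(y)}\nu_k(y),\qquad y\in\operatorname{supp}\lambda.\tag{8}$$

Multiply all the $b(y)$ by one factor $\theta\in(1,2)$. By right-continuity, (8) persists when $\theta$ is close to one. The kernel is continuous at $0$ and has only countably many discontinuities. We can therefore also arrange that it is continuous at each of the finitely many arguments occurring in (8).

Now choose $r\in(0,2^{-k})$ so small that the balls $S_{y,r}$, $y\in\operatorname{supp}\lambda$, are disjoint, lie in the respective sets $U_B$, and satisfy
$$K_{b(y)}\lambda'(x)<4^{-k}K_{b(y)}\nu_k(x),\qquad x\in S_{y,r},\tag{9}$$
for every probability measure $\lambda'$ that gives each $S_{y',r}$ the mass $\lambda(\{y'\})$. These balls and masses form $\mathcal B_k$. Set $\beta_k=b(y)$ on $S_{y,r}$ and $\beta_k=\theta h_n$ elsewhere.

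The weight of each ball is the sum of the weights of its children, so the weights define a random nested chain of balls. By completeness, the chain shrinks to a point. The law $\mu_1$ of this point gives each ball $B$ the mass $p_B$. It has no atoms, since $p_B<4^{-k}$ for $B\in\mathcal B_k$, $k\ge1$. Put $\mu_0=\sum_{k\ge1}2^{-k}\nu_k$ and apply (9) with $\lambda'=\mu_1$. ∎

**Proof of Theorem 4.** In both cases, (c) says that $\sup_{b\in H(h)}|\bar f_b-f|\to0$ in $\mu$-measure as $h\to0$.

*(d) implies (c).* Fix $\varepsilon>0$ and take $\tau,h_0$ from Lemma 13. Bounded Lipschitz functions are dense in $L^1(\mu)$. Choose one, $f^*$, with Lipschitz constant $C$, such that the measure $\nu=|f-f^*|\mu$ has mass at most $\min\{\tau,\varepsilon^2\}$. For every $\delta>0$,
$$|\bar f_b(x)-f(x)|\le\frac{K_b\nu(x)}{K_b\mu(x)}+|f(x)-f^*(x)|+C\delta+2\|f^*\|_\infty\frac{K(\delta/b)}{K_b\mu(x)}.\tag{10}$$
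For $h<h_0$, outside a set of measure $2\varepsilon$, each of the first two terms is at most $\varepsilon$ for all $b\in H(h)$. Choose $\delta$ with $C\delta\le\varepsilon$, and apply the tail condition to the last term.

*(d) implies (e).* Fix $\varepsilon\in(0,1/4)$ and take $\tau,h_0$ from Lemma 13. By (c), we may decrease $h_0$ so that
$$\mu\Big\{\sup_{b\in H(h)}|\bar f_b-f|>\varepsilon\Big\}\le\varepsilon\qquad\text{for all }h<h_0.$$
Let $W(x;\mathcal D_n)^2$ be the sum of the two suprema in Lemma 14 for $Z_i=1$ and for $Z_i=Y_i$. By Markov's inequality, the samples with $\int W^2d\mu\le440$ have probability at least $1/2$. They include a compact set $\mathcal G$ of probability at least $1/3$.

For a product probability measure and the Hamming distance $d_H$, we have (McDiarmid, 1998, Theorem 3.5)
$$\mathbb P\{\mathcal D_n\in\mathcal G\}\;\mathbb P\{d_H(\mathcal D_n,\mathcal G)\ge t\}\le e^{-t^2/(2n)}.$$
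So, with probability at least $1-3e^{-\tau^2n/8}$, the sample differs from some $\mathcal D'_n\in\mathcal G$ in fewer than $\tau n/2$ positions. The rest of the argument is deterministic on this event.

Let $\nu=n^{-1}\sum(\delta_{X_i}+\delta_{X'_i})$, where the sum runs over those positions. Then $\nu(\mathcal X)\le\tau$. Put $w=\sqrt{440/\varepsilon}$ and take any $h<h_0$. Outside a set of $\mu$-measure $3\varepsilon$, for all $b\in H(h)$,
$$K_b\nu(x)\le\varepsilon K_b\mu(x),\qquad|\bar f_b(x)-f(x)|\le\varepsilon,\qquad W(x;\mathcal D'_n)\le w.$$
For such $x$ and $b$, write $G=nK_b\mu(x)$, $N=N_{n,b}(x)$ and $T=\sum_iY_iK_b(x,X_i)$. Replacing $\mathcal D_n$ by $\mathcal D'_n$ changes each of $N$ and $T$ by at most $nK_b\nu(x)$. Hence
$$\max\{|N-G|,\ |T-G\bar f_b(x)|\}\le\varepsilon G+w(1+G)^{3/4}.\tag{11}$$

Choose $G_0>0$ such that $w(1+G)^{3/4}\le\varepsilon G$ for $G\ge G_0$, and put $k=(1+2\varepsilon)G_0$. If $N>k$, then (11) forces $G>G_0$. The right side of (11) is then at most $2\varepsilon G$, and
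$$|f_{n,b}(x)-\bar f_b(x)|=\frac{|T-N\bar f_b(x)|}{N}\le\frac{4\varepsilon}{1-2\varepsilon}\le8\varepsilon.$$
In the local case, use this with $h=h_0/2$. In the global case, use it with $h=b$ if $b<h_0/2$; otherwise $\Delta_n(b;h_0/2,k)=1$. In both cases,
$$\int|f_{n,b(x)}(x)-f(x)|\,\mu(dx)\le12\varepsilon+\Delta_n(b;h_0/2,k).$$

*(e) implies (a), and (a) implies (b).* Apply (e) to the indicator of each class. The Borel–Cantelli lemma and the plug-in bound
$$L(g_n)-L^*\le\sum_{j=1}^M\int|P_{n,b_n(x),j}(x)-P_j(x)|\,\mu(dx)\tag{12}$$
give (a). Bounded convergence then gives (b).

*If (d) fails, so do (b) and (c).* We shall find a two-class distribution, a number $c>0$, and positive Borel functions $\beta_k$ with $\sup_x\beta_k(x)\to0$, constant in the global case, such that for $f=P_1$ the sets
$$E_k=\{x:\ f(x)\ge\tfrac12+c,\ \ \bar f_{\beta_k(x)}(x)\le\tfrac12-c\}$$
satisfy $\liminf_k\mu(E_k)>0$. This contradicts (c) directly.

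To see that it contradicts (b), put
$$Z_{n,k}=\mu\{x:\ N_{n,\beta_k(x)}(x)\le k\ \text{ or }\ |P_{n,\beta_k(x),1}(x)-\bar f_{\beta_k(x)}(x)|>1/k\}.$$
For fixed $k$, the strong law and Fubini's theorem give $Z_{n,k}\to0$ a.s. Choose an increasing sequence $n_k$ with
$$\mathbb P\Big\{\sup_{n\ge n_k}Z_{n,k}>1/k\Big\}\le2^{-k}.$$
Let $k(n)=k$ for $n_k\le n<n_{k+1}$, and put $b_n=\beta_{k(n)}$. By the Borel–Cantelli lemma, $Z_{n,k(n)}\to0$ a.s. Thus the selector is admissible, and $g_n$ chooses class $2$ on all of $E_{k(n)}$ except a set of vanishing measure. Consequently
$$\liminf_n\,(L(g_n)-L^*)\ge2c\liminf_k\mu(E_k)>0\quad\text{a.s.},$$
and (b) fails by Fatou's lemma. It remains to construct the distribution.

Suppose first that the hub condition fails. Lemma 15 gives (7), so Lemma 16 applies. For $0<\varepsilon<1$, let $\mu=(1-\varepsilon)\mu_1+\varepsilon\mu_0$. Let $f$ be $0$ on the atoms of $\mu_0$ and $1$ elsewhere. Then $L^*=0$, and $\bar f_{\beta_k(x)}(x)\le2^{-k}/\varepsilon$ for $\mu_1$-almost all $x$. With $c=1/4$, we get $\mu(E_k)\ge1-\varepsilon$ for large $k$. Since $f=1$ on $E_k$, this also proves the last assertion of the theorem.

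Suppose next that the tail condition fails, for a measure $\mu_1$ and some $\delta>0$. Then there are $\varepsilon\in(0,1)$, a sequence $h_k\to0$, Borel functions $\beta_k$ with values in $H(h_k)$, and sets $G_k$ with $\mu_1(G_k)\ge\varepsilon$, such that
$$K(\delta/\beta_k(x))>\varepsilon K_{\beta_k(x)}\mu_1(x),\qquad x\in G_k.$$
Finitely many balls of radius $\delta$ cover $\mu_1$-mass at least $1-\varepsilon/2$. After passing to a subsequence, one of them, $S_{z,\delta}$, satisfies $\inf_k\mu_1(G_k\cap S_{z,\delta})>0$. If $z$ is an atom of $\mu_1$, then $z\notin G_k$ for large $k$, because $K(\delta/h_k)\to0$. So the sets $G'_k=(G_k\cap S_{z,\delta})\setminus\{z\}$ satisfy $\liminf_k\mu_1(G'_k)>0$.

Let $\mu=(\mu_1+\delta_z)/2$. Put $f(z)=0$ and $f=q$ elsewhere, where $1/2<q<(1+\varepsilon)/2$. For $x\in G'_k$ and $b=\beta_k(x)$,
$$\bar f_b(x)\le\frac{q\,K_b\mu_1(x)}{K_b\mu_1(x)+K(\delta/b)}\le\frac q{1+\varepsilon}<\frac12.$$
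Thus $G'_k\subseteq E_k$ for a suitable $c>0$. ∎

The proof also shows that (7) by itself rules out universal consistency. We use this in Section 5.

**Proof of Theorem 5.** Add an independent pair $(X_0,Y_0)$ to the sample. For $v\in\mathbb R^{n+1}$, define
$$(\mathcal Mv)_i=\sup_{b>0}\frac{\sum_{j=0}^n|v_j|K_b(X_i,X_j)}{\sum_{j=0}^nK_b(X_i,X_j)},\qquad0\le i\le n.$$
This sublinear operator has norm one on $\ell^\infty$. Lemma 12, applied to $\sum_j\delta_{X_j}$ and $\sum_j|v_j|\delta_{X_j}$, shows that it has weak type $(1,1)$ with constant $\Gamma(\mathcal X,(0,\infty))$. The Marcinkiewicz interpolation theorem gives
$$\sum_i(\mathcal Mv)_i^p\le C\sum_i|v_i|^p,$$
with $C$ independent of $n$ and of the sample.

Take $v_j=Y_j\mathbb I_{\{|Y_j|>B\}}$. By exchangeability, $\mathbb E(\mathcal Mv)_0^p\le C\,\mathbb E|v_0|^p$. Since $1+N\le2N$ for $N\ge1$, the responses $v_j$ contribute at most $2(\mathcal Mv)_0$ to $|f_n^t(X_0)|$, whatever the bandwidth. Their contribution to $f$ has $L^p$ norm at most $(\mathbb E|v_0|^p)^{1/p}$. Both contributions tend to zero in $L^p$ as $B\to\infty$, uniformly in $n$.

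For the bounded responses $Y_j-v_j$, apply Theorem 4(e) after an affine change of scale, with the same bandwidths. The set where $N<1$ has vanishing measure by admissibility. Bounded convergence completes the proof. ∎

## 5. Proofs of the dimension criteria

We begin with upper and lower bounds on hub numbers.

**Lemma 17.** *Let $\Gamma=\Gamma(A,(0,\infty))$.*

*(i) For every kernel, $\Gamma\le\operatorname{Nag}(A)$.*

*(ii) If $K(t)\le D\,K(2t)$ for all $t$, then $\Gamma\le D$.*

*(iii) If $K(t)=e^{-t^2}$ and $A$ is doubling, then $\Gamma<\infty$.*

Parts (i) and (ii) parallel the classical proofs of the weak maximum principle for radial kernels in $\mathbb R^d$ and for quasi-metric kernels; see Quinn and Verbitsky (2018) and the references there.

**Proof of Lemma 17.** Let $z$ outvote a nonzero measure $\lambda$ on $A$, with bandwidths $b(x)$. For $x\in\operatorname{supp}\lambda$, put $r(x)=\rho(x,z)$ and $t(x)=r(x)/b(x)$. By (1), $K(t(x))>0$ and
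$$\lambda(S_{x,u})\,K(u/b(x))\le K(t(x)),\qquad u\ge0.\tag{13}$$

(i) By (13), each ball $S_{x,r(x)}$ has mass at most one. Repeatedly choose a support point farthest from $z$ among those not covered by the balls already chosen. The chosen points satisfy (2), and their balls cover the support.

(ii) Let $x$ be a support point farthest from $z$. The ball $S_{x,2r(x)}$ contains the whole support, so (13) gives $\lambda(\mathcal X)\le K(t(x))/K(2t(x))\le D$.

(iii) If the support is $\{z\}$, the mass is at most one. Otherwise let $a>0$ be the maximum of $r(x)/(1+t(x))^2$. Let $x_0$ attain it, and put $t=t(x_0)$. For $y\in S_{z,a}$,
$$\frac{\rho(x_0,y)^2}{b(x_0)^2}\le\Big(t+\frac t{(1+t)^2}\Big)^2\le t^2+3.$$
Hence $\lambda(S_{z,a})\le e^3$.

Now consider the support points with $2^\ell a<r(x)\le2^{\ell+1}a$, where $\ell\ge0$. They have $t(x)\ge2^{\ell/2}-1$, and (13) gives $\lambda(S_{x,r(x)/2})\le e^{-3t(x)^2/4}$. Since $A$ is doubling, they are covered by at most $D'$ of these balls, where $D'$ depends only on $A$. Therefore
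$$\lambda(\mathcal X)\le e^3+D'\sum_{\ell\ge0}e^{-3(2^{\ell/2}-1)^2/4}.\qquad∎$$

For $\theta>1$, an *$(m,r,\theta)$-star* is a set of $m$ points that lie in a ball of radius $r$ and have mutual distances at least $\theta r$.

**Lemma 18.** *(i) Suppose that $K$ is not heavy-tailed. For all $\theta>1$ and $C>0$, there are $m$ and $t>0$ such that $\Gamma(A,\{r/t\})\ge C$ whenever $A$ contains an $(m,r,\theta)$-star.*

*(ii) Suppose that $K$ is heavy-tailed and satisfies the global tail condition. Then $\dim_H\mathcal X<\infty$.*

Part (ii) and the later proofs use the potential
$$U^\mu_s(x)=\int\rho(x,z)^{-s}\,\mu(dz).$$
The space has zero $s$-capacity if and only if $U^\mu_s=\infty$ $\mu$-almost everywhere, for every probability measure $\mu$. Indeed, finite energy makes the potential finite almost everywhere. Conversely, if $U^\mu_s$ is bounded on a set $E$ of positive measure, then $\mu(\cdot\mid E)$ has finite energy.

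**Proof of Lemma 18.** (i) There is $t>0$ with $K(t)>C\,K(\theta t)$, since otherwise iteration would show that $K$ is heavy-tailed. Give each point of the star the mass $K(t)/(1+mK(\theta t))$. With bandwidth $r/t$, the center of the ball outvotes this measure. Its total mass is $mK(t)/(1+mK(\theta t))$, which exceeds $C$ for large $m$.

(ii) Write $D=2^s$ with $s>0$. Iteration gives $K(u)\le D(v/u)^sK(v)$ for $0<u\le v$. Hence
$$\frac{K_b\mu(x)}{K(1/b)}\le1+D\,U^\mu_s(x).$$
The tail condition forces $U^\mu_s=\infty$ almost everywhere, for every $\mu$. So the $s$-capacity is zero, and $\dim_H\mathcal X\le s$. ∎

**Proof of Corollary 6.** The inequalities (2) are strict, so taking the closure of $A$ does not change $\operatorname{Nag}(A)$. Lemma 17(i) therefore gives the hub condition, and light tails give the tail condition.

For the window kernel, suppose that $\operatorname{diam}A<h$ and that $x_1,\dots,x_m\in A$ satisfy (2), with $m\ge2$. Take each $b(x_i)$ slightly larger than $\rho(x_i,z)$. Then $z$ outvotes $\sum_i\delta_{x_i}$ with bandwidths in $(0,h)$. Hence $\operatorname{Nag}(A)\le\Gamma(A,(0,h))$. Cutting the sets in the hub condition into countably many pieces of small diameter proves necessity. ∎

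**Proof of Theorem 7.** The kernel is heavy-tailed, so $\Gamma(\mathcal X,(0,\infty))<\infty$ by Lemma 17(ii). The ratio $K_b\mu(x)/K(\delta/b)$ lies between two positive constant multiples of
$$(b+\delta)^s\int(b+\rho(x,z))^{-s}\,\mu(dz).$$
By monotone convergence, this tends to $\delta^sU^\mu_s(x)$ as $b\to0$. Each of the two tail conditions is therefore equivalent to zero $s$-capacity. Apply Theorems 4 and 5. ∎

**The space $\mathcal T$.** Let $F$ be the set of ends of the tree, that is, the points added by completion. It is closed. Put $R_k=\sum_{j\ge k}2^{-j^2}\le2^{1-k^2}$. Apart from finitely many vertices, $\mathcal T$ is covered by $(k+1)!$ sets of diameter at most $2R_k$. So it is compact and has Hausdorff dimension zero.

Let $U$ be an open set that meets $F$. For every large $k$, it contains all the ends below some vertex of depth $k$. Taking one end below each child of this vertex gives a $(k+2,R_k,2)$-star in $F\cap U$.

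Suppose that $K$ is not heavy-tailed. Take $m_n,t_n$ from Lemma 18(i) with $\theta=2$ and $C=n$. Choose $k_n\ge\max\{m_n,n\}$ so that $h_n=R_{k_n}/t_n\le1/n$. Then (7) holds in the global case, and $K$ is not universally consistent.

**Proof of Theorem 8.** In $\mathbb R^d$, the vectors $x_i-z$ in (2) make angles greater than $\pi/3$ with each other. Thus $\operatorname{Nag}(\mathbb R^d)<\infty$. By Lemma 17(i), only the tail condition needs to be examined. With $R$ as in (6), put
$$V(t)=d\int_0^tu^{d-1}K(u)\,du=\mathbb E\min\{R,t\}^d.$$

Fix $\mu$ and $\delta$. For $\mu$-almost every $x$, there is $c(x)>0$ such that $\mu(S_{x,r})\ge c(x)r^d$ for all $r\le\delta$ (Devroye, 1981, Lemma 2.2). Hence
$$K_b\mu(x)=\mathbb E\,\mu(S_{x,bR})\ge c(x)\,b^d\,V(\delta/b).$$
With $t=\delta/b$, this gives
$$\frac{K(\delta/b)}{K_b\mu(x)}\le\frac{t^dK(t)}{c(x)\,\delta^d\,V(t)}.$$
So (3) implies the local tail condition.

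Conversely, let $\mu$ be uniform on the unit ball. Then $\mu(S_{x,r})\le\min\{r,1\}^d$. With $t=1/b$, we get $K(1/b)/K_b\mu(x)\ge t^dK(t)/V(t)$ on the support of $\mu$. So the global tail condition implies (3).

Finally, (3) says that the derivative of $\log V$ with respect to $\log t$ tends to zero, which implies slow variation. The converse follows from $V(t)-V(t/2)\ge(1-2^{-d})\,t^dK(t)$. ∎

**Proof of Theorem 9.** By convexity, every nonempty relatively open set $U\subseteq\mathcal X$ contains, for each $d$, a ball of some $d$-dimensional affine subspace. Thus $\dim_H\mathcal X=\infty$, and Lemma 18(ii) excludes heavy-tailed kernels.

By the theorem of Dvoretzky (1961), every normed space of sufficiently high dimension has an $m$-dimensional subspace within distortion $1.1$ of a Euclidean space. Its unit ball therefore contains $m$ points at mutual distances at least $1.2$. So, for each $m$, the set $U$ contains $(m,r,1.2)$-stars for all sufficiently small $r$.

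If $K$ is not heavy-tailed, Lemma 18(i) gives $\Gamma(U,\{h\})\to\infty$ as $h\to0$. This is (7) with $F=\mathcal X$. ∎

**Proof of Theorem 10.** Both alternatives are invariant under bi-Lipschitz changes of the metric. If $\dim_H\mathcal X<\infty$, Theorem 7 provides a stably consistent kernel. If $\mathcal X$ is a countable union of doubling sets, we may take these sets closed. Then Lemma 17(iii) and Theorem 4 show that the Gaussian kernel is stably consistent.

For necessity, heavy-tailed kernels are covered by Lemma 18(ii). So suppose that $K$ is not heavy-tailed, as is the case for the Gaussian kernel, and that $\mathcal X$ is not a countable union of doubling sets. We construct a metric for which $K$ fails.

Remove from $\mathcal X$ all open sets that are countable unions of doubling sets. By separability, their union is again such a set. The remainder $F$ is therefore closed and nonempty, and none of its nonempty relatively open subsets is doubling. Each of these subsets contains arbitrarily large finite sets whose mutual distances lie in $(r,4r]$ for some $r>0$. Otherwise, maximal $r$-separated sets would cover each of its subsets of diameter at most $4r$ by boundedly many sets of diameter at most $2r$.

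Let $U_1,U_2,\dots$ list the members of a countable base that meet $F$, each infinitely often, and put $r_0=1$. Recursively, we choose $r_k\le r_{k-1}/2$ and points $z_k,y_{k,1},\dots,y_{k,k}\in F\cap U_k$ with mutual distances in $(r_k,4r_k]$. We then define
$$\psi_k(x)=\Big(\big(r_k/2-\rho(x,y_{k,i})\big)^+\Big)_{i\le k}\in\mathbb R^k.$$
At most one coordinate of $\psi_k(x)$ is nonzero. For the $\ell^1$ norm, the triangle inequality shows that $\psi_k$ is $1$-Lipschitz, and its range has diameter at most $r_k$.

In choosing the points, we also require that
$$\|\psi_l(y_{k,i})-\psi_l(z_k)\|_1\le r_k/2\qquad\text{for all }l<k,\ i\le k.\tag{14}$$
To achieve this, take a nonempty relatively open part of $F\cap U_k$ of diameter at most $r_{k-1}/2$. Inside it, take a very large set with mutual distances in some interval $(r,4r]$. Each coordinate of $\psi_1,\dots,\psi_{k-1}$ varies by at most $4r$ on this set. By the pigeonhole principle, there are $k+1$ points on which every coordinate varies by at most $r/(2k)$. Use these points and $r_k=r$.

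Now define the metric
$$\rho'(x,x')=\max\Big\{\rho(x,x'),\ 8\sup_l\|\psi_l(x)-\psi_l(x')\|_1\Big\}.$$
It satisfies $\rho\le\rho'\le8\rho$. The bound in (14) also holds for $l=k$, because $\psi_k(z_k)=0$, and for $l>k$, because $r_l\le r_k/2$. Hence
$$\rho'(y_{k,i},z_k)\le4r_k,\qquad\rho'(y_{k,i},y_{k,j})\ge8r_k\quad(i\ne j).$$
So $F\cap U_k$ contains a $(k,4r_k,2)$-star for $\rho'$. By Lemma 18(i), in this metric $\Gamma(F\cap U,(0,h))=\infty$ for every $h>0$ and every open $U$ that meets $F$. Thus (7) holds in the local case, and $K$ is not stably consistent.

Under the additional assumption, the metric need not be changed. By Ramsey's theorem, a sufficiently large set with distances in $(r,4r]$ contains $m$ points whose distances lie in an interval $[a,\kappa^{-1/2}a]$. These points lie in a ball of radius $\kappa^{1/2}a$, so they form a star with $\theta=\kappa^{-1/2}$. Such stars occur in every nonempty relatively open subset of $F$, however small, and (7) follows as before. ∎

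**Proof of Corollary 11.** Let $E_s=\{x:U_s^\mu(x)=\infty\}$. If $A$ is a Borel set with $\dim_HA<s$, then $\mu(A\setminus E_s)=0$, since otherwise $A$ would carry a measure of finite $s$-energy. Hence $\mu(E_s)\to1$ as $s\to\infty$.

For the kernel $(1+t)^{-s}$, the hub condition holds by Lemma 17(ii). The last term of (10) tends to zero on $E_s$, as in the proof of Theorem 7. So $\bar f_b\to f$ in measure on $E_s$ for each $f=P_j$.

Given $\varepsilon>0$, we can therefore choose first an integer $s$ and then an integer $1/b$ such that $\int|\bar f_b-f|\,d\mu\le\varepsilon/M$ for each $f=P_j$. By the strong law and (12), the candidate rule with these fixed parameters has error probability at most $L^*+\varepsilon+o(1)$ a.s.

Apply Hoeffding's inequality conditionally on the first half of the sample, together with a union bound and the Borel–Cantelli lemma. The largest difference between validation error and error probability over the $n^2$ candidates then tends to zero a.s. Thus $\limsup_nL(\hat g_n)\le L^*+\varepsilon$ a.s.

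The last assertion follows from Theorem 10, because the closure of a doubling set has finite Hausdorff dimension. ∎
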